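# One-Shot Federated Conformal Prediction with the Centralized Coverage Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close to $1-\alpha$ the coverage of a non-randomized prediction set can be when $m$ agents, holding $n$ scores each, send one order statistic to a server. For their quantile-of-quantiles method, Humbert et al. conjectured an excess coverage of $O(1/(mn))$ and later proved $O(1/(m\sqrt n))$. We show that the conjecture fails at every level $\alpha$ and that the second rate cannot be improved. The loss disappears once agents may use different orders. We give a polynomial-time choice of orders whose coverage lies in $[1-\alpha,\,1-\alpha+1/(mn+1))$ for all $m$, $n$ and $\alpha$, for exchangeable scores without ties. This is the guarantee of centralized split conformal prediction, constant included. A refinement makes the excess exponentially small in $\min(m,n)$, with an exponent of optimal order when $m\le n$. For i.i.d. data, both methods keep the centralized rate for conditional coverage.

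## 1. Introduction

In Federated Learning (FL), several agents solve a statistical problem together without pooling their data. In its *one-shot* version, each agent sends a single message to a central server. We consider uncertainty quantification under this constraint. For a test point $(X,Y)$ and a level $\alpha\in(0,1)$, the server must return a set $\widehat{\mathcal C}(X)$ such that, whatever the data distribution,
$$\mathbb P\big(Y\in\widehat{\mathcal C}(X)\big)\ge 1-\alpha. \tag{1}$$
Arbitrarily large sets satisfy (1), so one also needs to bound the *excess coverage* $\mathbb P(Y\in\widehat{\mathcal C}(X))-(1-\alpha)$. With $N$ centralized calibration points, Conformal Prediction (CP) keeps it below $1/(N+1)$.

Humbert et al. (2023) obtained (1) in one-shot FL with a method called FedCP-QQ. Each of $m$ agents sends the $\ell$-th smallest of its $n$ scores, and the server keeps the $k$-th smallest message. Their main theorem gives the coverage of each pair $(\ell,k)$, but does not say how close to $1-\alpha$ it can be brought. From numerical evidence they conjectured an excess of $O(1/(mn))$. The best bound we know of is $O(1/(m\sqrt n))$ (Humbert et al., 2024).

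**Contributions.** We choose one order per agent and prove that the excess is below $1/(N+1)$ when the local sample sizes are equal, and below $2/(N+1)$ for arbitrary sizes (Theorem 3.3). These bounds are non-asymptotic, need only exchangeability, and use the same communication as FedCP-QQ. Different orders are necessary: with a common order, the conjecture is false for every $\alpha$ (Theorem 3.5). We also show that the conditional coverage of our method is within $O((mn)^{-1/2})$ of $1-\alpha$ (Theorem 3.6). Finally, we go below the centralized excess. For $m\le n$ we reach $C(1+n/m)^{-cm}$, and no quantile-of-quantiles rule does better, up to the constants (Section 4).

## 2. Background and Related Work

### 2.1. Split Conformal Prediction

Let $s:\mathcal X\times\mathcal Y\to\mathbb R$ be a score function fitted on separate data. We treat it as fixed. For a finite list $\mathcal S$, let $\widehat Q_{(k)}(\mathcal S)$ be its $k$-th smallest element, with $\widehat Q_{(0)}=-\infty$ and $\widehat Q_{(|\mathcal S|+1)}=+\infty$. Given a list $\mathcal S$ of $N$ calibration scores, split CP (Papadopoulos et al., 2002) returns
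$$\widehat{\mathcal C}(X)=\big\{y: s(X,y)\le \widehat Q_{(\lceil (N+1)(1-\alpha)\rceil)}(\mathcal S)\big\}.$$

**Theorem 2.1** (Vovk et al., 2005; Lei et al., 2018). *If the calibration and test scores are exchangeable, split CP satisfies (1). If they are also almost surely distinct, its excess coverage is below $1/(N+1)$.*

Auxiliary randomness removes the excess (Vovk et al., 2005). The same is true in FL, by drawing the server order at random. Like Theorem 2.1 and the conjecture, this paper concerns rules that use no auxiliary randomness.

### 2.2. Related Work in Federated Learning

The closest works are Humbert et al. (2023, 2024). Besides the $O(1/(m\sqrt n))$ bound, the second identifies the law of the conditional coverage and builds tolerance regions at the centralized rate $(mn)^{-1/2}$. Agent-specific orders, and their coverage formula for i.i.d. data, already appear in Humbert et al. (2023, Appendix A.1) as a way to handle unequal sample sizes; see also Humbert et al. (2024, Section 5). What is new here is the rule for selecting these orders and the resulting bounds.

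Other works address heterogeneous agents (Lu et al., 2023; Plassier et al., 2023; Vejling et al., 2026) or group-conditional coverage (Wen et al., 2026). Outside FL, Decrouez and Hall (2014) split a sample to reduce the effect of discreteness on coverage, an idea related to Section 4.

## 3. Agent-Specific Quantiles for Federated CP

### 3.1. Setup and Objective

Agent $j\in\{1,\dots,m\}$ holds a list $\mathcal S^{(j)}$ of $n_j\ge1$ scores. We write $N=\sum_j n_j$, $S=s(X,Y)$ and $p=1-\alpha$. The case $n_1=\dots=n_m=n$ is called *balanced*.

We assume $\alpha\ge 1/(N+1)$. For smaller $\alpha$ we return $\mathcal Y$, as split CP does, and the excess is $\alpha<1/(N+1)$.

**Definition 3.1.** *For $\boldsymbol\ell\in\prod_j\{0,\dots,n_j+1\}$ and $k\in\{0,\dots,m+1\}$, let*
$$\widehat Q_{\boldsymbol\ell,k}=\widehat Q_{(k)}\Big(\widehat Q_{(\ell_1)}(\mathcal S^{(1)}),\dots,\widehat Q_{(\ell_m)}(\mathcal S^{(m)})\Big),\qquad \widehat{\mathcal C}_{\boldsymbol\ell,k}(X)=\big\{y:s(X,y)\le \widehat Q_{\boldsymbol\ell,k}\big\}.$$

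FedCP-QQ corresponds to $\ell_1=\dots=\ell_m$. We want to choose $(\boldsymbol\ell,k)$, from $\alpha$ and the sample sizes alone, so that the conclusion of Theorem 2.1 holds.

### 3.2. Main Contribution: FedCP-AQQ

Let $b_n(i,t)=\binom ni t^i(1-t)^{n-i}$ and $F_{\ell:n}(t)=\sum_{i=\ell}^n b_n(i,t)$. Let $W_t$ be a sum of $m$ independent Bernoulli variables with parameters $F_{\ell_j:n_j}(t)$, and set
$$M_{\boldsymbol\ell,k}=\int_0^1\mathbb P(W_t<k)\,\mathrm dt. \tag{2}$$
The usual rank argument extends the coverage formula of Humbert et al. (2023) to exchangeable scores.

**Lemma 3.2.** *If the $N+1$ scores are exchangeable, then $\mathbb P(Y\in\widehat{\mathcal C}_{\boldsymbol\ell,k}(X))\ge M_{\boldsymbol\ell,k}$, with equality if they are almost surely distinct.*

Write $\boldsymbol\ell[j\to i]$ for the vector $\boldsymbol\ell$ with its $j$-th entry replaced by $i$, and $e_j$ for the $j$-th basis vector. Our method, *Agent-specific Quantile-of-Quantiles* (FedCP-AQQ), selects the orders as follows.

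> **Algorithm 1: FedCP-AQQ**
>
> 1. Set $\ell^0_j=\lceil p\,n_j(N+1)/N\rceil$ and $\boldsymbol\ell=\boldsymbol\ell^0$. Let $k^0$ be the largest $k\in\{0,\dots,m\}$ with $M_{\boldsymbol\ell^0,k}<p$.
> 2. Let $H=\{j: M_{\boldsymbol\ell^0[j\to n_j+1],\,k^0}\ge p\}$.
> 3. *Ascent, if $\sum_{j\in H}n_j\ge N/2$.* Set $k=k^0$. For each $j\in H$ in turn, raise $\ell_j$ to the largest value that keeps $M_{\boldsymbol\ell,k}<p$. Then replace $\boldsymbol\ell$ by $\boldsymbol\ell+e_j$, for the first $j\in H$ minimizing $M_{\boldsymbol\ell+e_j,k}$.
> 4. *Descent, otherwise.* Set $k=k^0+1$. For each $j\notin H$ in turn, lower $\ell_j$ to the smallest value that keeps $M_{\boldsymbol\ell,k}\ge p$.
> 5. Agent $j$ sends $\widehat Q_{(\ell_j)}(\mathcal S^{(j)})$, and the server keeps the $k$-th smallest message.

**Theorem 3.3.** *Let $m,n_1,\dots,n_m\ge1$ and $\alpha\in[1/(N+1),1)$, and let $\widehat{\mathcal C}$ be the set given by Algorithm 1. If the $N+1$ scores are exchangeable, then (1) holds. If they are also almost surely distinct, then*
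$$1-\alpha\le\mathbb P\big(Y\in\widehat{\mathcal C}(X)\big)<1-\alpha+\begin{cases}\dfrac1{N+1}&\text{in the balanced case,}\\[2mm] \dfrac2{N+1}&\text{in general.}\end{cases}$$

The proof is in Appendix A.3. The term $1/(N+1)$ cannot be lowered uniformly in $\alpha$, because no $M_{\boldsymbol\ell,k}$ lies in $(0,1/(N+1))$. The proof needs no estimate of (2). It rests on two exact identities.

**Lemma 3.4.** *If $1\le \ell_j\le n_j$ for all $j$ and $1\le k\le m$, then*
$$\sum_{j=1}^m \ell_j\,\big(M_{\boldsymbol\ell+e_j,k}-M_{\boldsymbol\ell,k}\big)=M_{\boldsymbol\ell,k},\qquad \sum_{j=1}^m (n_j+1-\ell_j)\big(M_{\boldsymbol\ell,k}-M_{\boldsymbol\ell-e_j,k}\big)=1-M_{\boldsymbol\ell,k}.$$

By the first identity, if $\sum_j\ell_j\ge (N+1)M_{\boldsymbol\ell,k}$, then some agent can raise its order by one and increase the coverage by at most $1/(N+1)$. Step 2 picks a direction in which the search stops before any order leaves $\{1,\dots,n_j\}$, so that the identities still apply there.

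**Particular cases.** For $m=1$, Algorithm 1 is split CP. For $m=n=2$, the coverages available to FedCP-QQ are $1/5$, $7/15$, $8/15$ and $4/5$. With $1-\alpha=0.55$ it must take $0.8$, above the centralized bound $0.75$. Algorithm 1 takes $\boldsymbol\ell=(3,2)$ and $k=1$, with coverage $2/3$.

**Computational cost.** The integrand in (2) is a polynomial of degree at most $N$ with integer coefficients. Adding the agents one at a time gives $M_{\boldsymbol\ell,k}$ exactly in $O(mN^2)$ arithmetic operations. Algorithm 1 needs $O(N)$ such evaluations, and none of them involves the data.

### 3.3. Lower Bound on the Excess Coverage with a Common Order

In the balanced case, write $M_{\ell,k}$ when all agents use the order $\ell$. For almost surely distinct scores, the excess coverage of FedCP-QQ is
$$\varepsilon_{m,n}=\min\{M_{\ell,k}-p:\ 1\le\ell\le n,\ 1\le k\le m,\ M_{\ell,k}\ge p\}.$$

**Theorem 3.5.** *Fix $\alpha\in(0,1)$.*

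*(i) For every sufficiently large $n$, there are infinitely many $m$ such that*
$$\varepsilon_{m,n}\ge\frac{\sqrt{\alpha(1-\alpha)}}{3\,m\sqrt n}.$$

*(ii) If $\alpha$ is transcendental, then for all $n\ge1$ and $x\ge0$, the set $\{m: mn\,\varepsilon_{m,n}>x\}$ has natural density $\prod_{i=0}^{n-1}\big(1-x\,b_{n-1}(i,p)\big)_+$. This density tends to $e^{-x}$ as $n\to\infty$.*

Theorem 3.5 is proved in Appendix A.4. Part (i) disproves the conjecture of Humbert et al. (2023, Section 3.3) and matches the upper bound of Humbert et al. (2024). Part (ii) helps explain why the conjecture looks plausible numerically. The quantity $mn\,\varepsilon_{m,n}$ is of order one for most $m$, but it has an exponential tail.

### 3.4. Conditional Coverage Guarantee

Changing the local orders could make the coverage depend strongly on the calibration data $\mathcal D$. The next result rules this out. Let $\alpha_P(\mathcal D)=\mathbb P(Y\notin\widehat{\mathcal C}(X)\mid\mathcal D)$. From now on, $a\in(0,1/2)$ is fixed, and $c,C$ denote positive constants that depend only on $a$ and may change from line to line.

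**Theorem 3.6.** *In the balanced case with i.i.d. scores, for $\alpha\in[a,1-a]$ and $\delta\in(0,1/2]$, Algorithm 1 satisfies*
$$\mathbb P\left(\alpha_P(\mathcal D)-\alpha\le C\sqrt{\frac{\log(1/\delta)}{mn}}\right)\ge1-\delta.$$
*If the scores have a continuous c.d.f., the same bound holds for $|\alpha_P(\mathcal D)-\alpha|$.*

The proof is in Appendix A.6. A single set therefore has both the centralized marginal guarantee and the centralized conditional rate.

## 4. Going Below the Centralized Excess

An agent with order $n+1$ always sends $+\infty$ and has no influence. Lowering its order changes the coverage by steps that are tiny at first. Each such agent can therefore cancel a large part of the excess left by the previous ones. Consider the balanced case, and an integer $r$ with $1\le r\le\min(m/2,n)$ and $(m-r)n+1\ge1/\alpha$.

> **Algorithm 2: Refined FedCP-AQQ**
>
> 1. Select $(\ell_1,\dots,\ell_{m-r})$ and $k$ by Algorithm 1 applied to the first $m-r$ agents. Give the other agents the order $n+1$.
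> 2. For $j=m-r+1,\dots,m$ in turn, lower $\ell_j$ to the smallest value that keeps $M_{\boldsymbol\ell,k}\ge p$.
> 3. Communicate as in Algorithm 1.

**Theorem 4.1.** *For $\alpha\in[a,1-a]$, the orders selected by Algorithm 2 satisfy*
$$0\le M_{\boldsymbol\ell,k}-(1-\alpha)\le\min\left\{\frac2{mn},\ \ \frac2{mn}\Big(1+\frac nr\Big)^{-r/4}+Ce^{-c\sqrt{rn}}\right\}.$$
*For $r=\min(\lfloor m/2\rfloor,n)$, this is at most $Ce^{-c\min(m,n)}$, and at most $C(1+n/m)^{-cm}$ if $m\le n$. Moreover, Theorem 3.6 also holds for Algorithm 2.*

By Lemma 3.2, these are bounds on the excess coverage for exchangeable, almost surely distinct scores. For $m=n$, the excess is at most $Ce^{-c\sqrt N}$, while that of centralized split CP is of order $1/N$ for most levels. This is possible because the rank of $\widehat Q_{\boldsymbol\ell,k}$ in the pooled sample is random, so its mean need not be an integer.

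The exponent has the best possible order for the estimators of Definition 3.1.

**Proposition 4.2.** *In the balanced case with $m\le n$, for all $\alpha$ outside a set of Lebesgue measure at most $(1+n/m)^{-m}$, every $(\boldsymbol\ell,k)$ with $M_{\boldsymbol\ell,k}\ge1-\alpha$ satisfies $M_{\boldsymbol\ell,k}-(1-\alpha)>(1+n/m)^{-6m}$.*

The two results are proved in Appendices A.7 and A.8.

## 5. Discussion

One order statistic per agent is enough to recover the coverage interval of centralized split CP. The factor $\sqrt n$ that FedCP-QQ can lose comes from its use of a common order.

Several questions remain open. We do not know whether the factor $2$ for unequal sample sizes can be removed, nor the optimal exponent in Section 4 when $m$ is much larger than $n$. The values of $m$ in Theorem 3.5(i) may be very large compared with $n$, so FedCP-QQ may behave better when the two are comparable. Heterogeneous agents and private messages are not treated here.

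# Appendix

## A. Proofs

Let $T_j$ be the $\ell_j$-th smallest of $n_j$ independent uniform variables on $[0,1]$, independently across agents. We set $T_j=0$ if $\ell_j=0$ and $T_j=1$ if $\ell_j=n_j+1$. For $1\le k\le m$, let $U_{\boldsymbol\ell,k}$ be the $k$-th smallest of the $T_j$. For $t\in(0,1)$ we may take $W_t=\#\{j:T_j\le t\}$. Then
$$\mathbb P(U_{\boldsymbol\ell,k}\le t)=\mathbb P(W_t\ge k),\qquad M_{\boldsymbol\ell,k}=\mathbb E[U_{\boldsymbol\ell,k}].$$

Set $w_j(t)=\mathbb P(\#\{i\ne j:T_i\le t\}=k-1)$, which does not depend on $\ell_j$. The probability $\mathbb P(W_t\ge k)$ is affine in the $j$-th Bernoulli parameter, with slope $w_j(t)$. Hence, for $0\le\ell_j\le n_j$,
$$M_{\boldsymbol\ell+e_j,k}-M_{\boldsymbol\ell,k}=\int_0^1 b_{n_j}(\ell_j,t)\,w_j(t)\,\mathrm dt\in\Big[0,\frac1{n_j+1}\Big]. \tag{3}$$
So $M_{\boldsymbol\ell,k}$ is non-decreasing in each $\ell_j$, and by (2) it is non-decreasing in $k$. Since $F_{0:n}=1$ and $F_{n+1:n}=0$, we also have
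$$M_{\boldsymbol\ell[j\to n_j+1],\,k}=M_{\boldsymbol\ell[j\to0],\,k+1}\qquad(0\le k\le m). \tag{4}$$

### A.1. Proof of Lemma 3.2

Let $B_j$ be the number of scores of agent $j$ strictly below $S$. The test point is covered if and only if $\#\{j:B_j\ge\ell_j\}<k$.

Break ties with i.i.d. uniform labels, and let $\widetilde B_j\ge B_j$ be the resulting counts. By exchangeability, the ranks of the $N+1$ scores now form a uniform permutation. So $(\widetilde B_j)_j$ has the same law as for i.i.d. uniform scores. In that case, conditioning on $S=t$ gives $\mathbb P(\#\{j:\widetilde B_j\ge\ell_j\}<k)=M_{\boldsymbol\ell,k}$. This event implies coverage, and is equivalent to it when there are no ties. ∎

### A.2. Proof of Lemma 3.4

By the chain rule, as in the formula of Russo (1981), $U_{\boldsymbol\ell,k}$ has density $g(t)=\sum_j F'_{\ell_j:n_j}(t)\,w_j(t)$. For $1\le\ell\le n$, we have $F'_{\ell:n}(t)=n\,b_{n-1}(\ell-1,t)$. Therefore
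$$tF'_{\ell:n}(t)=\ell\, b_n(\ell,t),\qquad (1-t)F'_{\ell:n}(t)=(n+1-\ell)\,b_n(\ell-1,t).$$
Substituting into $M_{\boldsymbol\ell,k}=\int_0^1 tg(t)\,\mathrm dt$ and $1-M_{\boldsymbol\ell,k}=\int_0^1(1-t)g(t)\,\mathrm dt$, and using (3), gives the two identities. ∎

### A.3. Proof of Theorem 3.3

Since $0<p\le N/(N+1)$, we have $1\le\ell^0_j\le n_j$. Also $M_{\boldsymbol\ell^0,k^0}<p\le M_{\boldsymbol\ell^0,k^0+1}$. If $k^0=0$ then $H$ is empty, and if $k^0=m$ then $H$ contains every agent. So the selected $k$ lies in $\{1,\dots,m\}$.

Let $J=H$ in the ascent and $J=H^c$ in the descent, and let $\theta=\sum_{j\in J}n_j/N\ge1/2$. In the balanced case, symmetry shows that $H$ is empty or contains every agent, so $\theta=1$. By Lemma 3.2, it suffices to prove that the output satisfies
$$0\le\rho:=M_{\boldsymbol\ell,k}-p<\frac1{\theta(N+1)}.$$

*Ascent.* Let $\boldsymbol\ell'\ge\boldsymbol\ell^0$ be the vector just before the final increment, so that $M_{\boldsymbol\ell',k}<p$. If $\ell'_j=n_j+1$ for some $j\in H$, monotonicity and the definition of $H$ would give $M_{\boldsymbol\ell',k}\ge p$. Hence $1\le\ell'_j\le n_j$ for all $j$.

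When $j\in H$ was processed, one more increment would have reached $p$, and later steps only raise orders. Hence $M_{\boldsymbol\ell'+e_j,k}\ge p$ for all $j\in H$, and $\rho\ge0$. The first identity of Lemma 3.4 has non-negative terms, so
$$\rho<\min_{j\in H}\big(M_{\boldsymbol\ell'+e_j,k}-M_{\boldsymbol\ell',k}\big)\le\frac{M_{\boldsymbol\ell',k}}{\sum_{j\in H}\ell'_j}<\frac p{\sum_{j\in H}\ell^0_j}\le\frac1{\theta(N+1)}.$$

*Descent.* The output satisfies $\boldsymbol\ell\le\boldsymbol\ell^0$ and $\rho\ge0$. For $j\notin H$, (4) gives
$$M_{\boldsymbol\ell^0[j\to0],\,k}=M_{\boldsymbol\ell^0[j\to n_j+1],\,k^0}<p.$$
Hence $1\le\ell_j\le n_j$ for all $j$. As above, monotonicity gives $M_{\boldsymbol\ell-e_j,k}<p$ for all $j\notin H$, that is, $M_{\boldsymbol\ell,k}-M_{\boldsymbol\ell-e_j,k}>\rho$.

Let $L=\sum_{j\notin H}(n_j+1-\ell_j)$. The second identity of Lemma 3.4 yields $L\rho<1-M_{\boldsymbol\ell,k}=\alpha-\rho$. Moreover,
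$$n_j+1-\ell_j\ge n_j+1-\ell_j^0>\frac{n_j}N\big((N+1)\alpha-1\big),$$
so $L+1\ge\theta(N+1)\alpha$. Thus $\rho<\alpha/(L+1)\le1/(\theta(N+1))$. ∎

We will also use the fact that the output of Algorithm 1 satisfies
$$M_{\boldsymbol\ell,k-1}<p. \tag{5}$$
In the descent, $M_{\boldsymbol\ell,k-1}\le M_{\boldsymbol\ell^0,k^0}<p$. In the ascent, where $\boldsymbol\ell=\boldsymbol\ell'+e_j$, monotonicity and (4) give $M_{\boldsymbol\ell,k-1}\le M_{\boldsymbol\ell'[j\to0],k}\le M_{\boldsymbol\ell',k}<p$.

### A.4. Proof of Theorem 3.5

*Step 1: expansion for fixed $n$.* We use the classical expansion of David and Johnson (1954). For $1\le\ell\le n$, put
$$f_\ell=F'_{\ell:n},\qquad u_\ell=F_{\ell:n}(p)\in(0,1),\qquad \beta_\ell=u_\ell+\frac{u_\ell(1-u_\ell)f'_\ell(p)}{2f_\ell(p)^2}.$$
The density $f_\ell$ is log-concave, hence so are $F_{\ell:n}$ and $1-F_{\ell:n}$ (Bagnoli and Bergstrom, 2005). This gives $-1/(1-u_\ell)\le f'_\ell(p)/f_\ell(p)^2\le1/u_\ell$. Therefore
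$$0<u_\ell/2\le\beta_\ell\le(1+u_\ell)/2<1. \tag{6}$$

We have $M_{\ell,k}=\mathbb E[G(V)]$, where $G=F_{\ell:n}^{-1}$ and $V\sim\mathrm{Beta}(k,m+1-k)$. The function $G$ is bounded, and smooth near $u_\ell$. So, on all of $[0,1]$,
$$G(v)=p+\frac{v-u_\ell}{f_\ell(p)}-\frac{f_\ell'(p)}{2f_\ell(p)^3}(v-u_\ell)^2+O(|v-u_\ell|^3).$$
As $m\to\infty$, uniformly over $|k-mu_\ell|\le2$,
$$\mathbb E[V-u_\ell]=\frac{k-(m+1)u_\ell}{m+1},\quad \mathbb E(V-u_\ell)^2=\frac{u_\ell(1-u_\ell)}m+O(m^{-2}),\quad \mathbb E|V-u_\ell|^3=O(m^{-3/2}).$$
With $y_\ell=mu_\ell+\beta_\ell$, it follows that
$$m(M_{\ell,k}-p)=\frac{k-y_\ell}{f_\ell(p)}+O(m^{-1/2}).$$

Fix $\eta>0$, and consider large $m$ for which every $y_\ell$ is at distance at least $\eta$ from $\mathbb Z$. By monotonicity in $k$, the smallest $k$ with $M_{\ell,k}\ge p$ is $\lceil y_\ell\rceil$. Hence
$$m\,\varepsilon_{m,n}=\min_{1\le\ell\le n}\frac{\lceil y_\ell\rceil-y_\ell}{f_\ell(p)}+O(m^{-1/2}). \tag{7}$$

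*Step 2: for large $n$, $1-\beta_\ell\ge1/7$ for every $\ell$.* Let $t_\ell=(\ell-1)/(n-1)$ be the mode of $f_\ell$, and let $\sigma_\ell=\sqrt{t_\ell(1-t_\ell)/(n-2)}$. Differentiating twice gives
$$t^2(1-t)^2\,\frac{f_\ell''(t)}{f_\ell(t)}=(n-1)(n-2)\big[(t-t_\ell)^2-\sigma_\ell^2\big].$$
Recall that $u_\ell=\mathbb P(\mathrm{Bin}(n,p)\ge\ell)$, and let $\Phi$ be the standard normal c.d.f. There are three cases, in which $o(1)$ is uniform in $\ell$ as $n\to\infty$.

- If $p\le t_\ell$, then $\ell\ge np$, so $u_\ell\le1/2+o(1)$ by the central limit theorem. By (6), $1-\beta_\ell\ge1/4-o(1)$.
- If $t_\ell<p\le t_\ell+\sigma_\ell$, then $f'_\ell(p)<0$ and $\ell\ge np-(1+o(1))\sqrt{np(1-p)}$. So $1-\beta_\ell\ge1-u_\ell\ge\Phi(-1)-o(1)$, and $\Phi(-1)>1/7$.
- If $p>t_\ell+\sigma_\ell$, then $f_\ell$ is convex and decreasing on $[p,1]$, with $f_\ell(1)=0$. The area under $f_\ell$ on $[p,1]$ is at least that of the triangle under its tangent at $p$, so $1-u_\ell\ge f_\ell(p)^2/(2|f'_\ell(p)|)$. Hence $1-\beta_\ell\ge1-u_\ell+u_\ell/4\ge1/4$.

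*Step 3: proof of (i).* By Dirichlet's simultaneous approximation theorem, there is a sequence $m\to\infty$ along which the distance from every $mu_\ell$ to $\mathbb Z$ tends to $0$. For $\alpha=0.1$, the multiples of $10^n$ will do. By (6), formula (7) applies along this sequence. For large $n$, Step 2 then gives
$$m\,\varepsilon_{m,n}\longrightarrow\min_\ell\frac{1-\beta_\ell}{f_\ell(p)}\ge\frac1{7\max_\ell f_\ell(p)}.$$
By Stirling's formula, $\max_\ell f_\ell(p)=n\max_i b_{n-1}(i,p)\sim\sqrt{n/(2\pi p(1-p))}$. Since $\sqrt{2\pi}/7>1/3$, (i) follows.

*Step 4: proof of (ii).* The polynomials $F_{0:n}=1,F_{1:n},\dots,F_{n:n}$ have integer coefficients. They are linearly independent because $F_{\ell:n}$ vanishes at $0$ to order exactly $\ell$. As $p$ is transcendental, $1,u_1,\dots,u_n$ are linearly independent over $\mathbb Q$. By Weyl's theorem, $(\lceil y_\ell\rceil-y_\ell)_\ell$ is equidistributed in $[0,1]^n$ as $m$ varies.

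The values of $m$ excluded from (7) have density at most $2n\eta$, and $\eta$ is arbitrary. So the limiting distribution of $mn\,\varepsilon_{m,n}$ is that of $\min_\ell \xi_\ell/b_{n-1}(\ell-1,p)$, where the $\xi_\ell$ are independent and uniform on $[0,1]$. This distribution is continuous, and its tail is the stated product. The product tends to $e^{-x}$ because $\sum_ib_{n-1}(i,p)=1$ and $\max_ib_{n-1}(i,p)\to0$. ∎

### A.5. A Concentration Lemma

From here on the sample sizes are balanced. We call *reflection* the fact that $1-U_{\boldsymbol\ell,k}$ has the law of $U_{(n+1-\ell_j)_j,\,m+1-k}$.

**Lemma A.1.** *Let $U=U_{\boldsymbol\ell,k}$ and $M=\mathbb E[U]$.*

*(a) One can write $T_j=g_j(Z_j)$, where the $Z_j$ are independent standard normal variables and each $g_j$ is non-decreasing and $(2n)^{-1/2}$-Lipschitz.*

*(b) For $x\ge0$, both $\mathbb P(U\ge M+x)$ and $\mathbb P(U\le M-x)$ are at most $e^{-nx^2}$.*

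*(c) If $0<M<1$, then $U$ has a continuous c.d.f., and its median $\tau$ satisfies $|\tau-M|\le n^{-1/2}$, $\tau\ge M/2$ and $1-\tau\ge(1-M)/2$.*

*Proof.* (a) If $\ell_j\in\{0,n+1\}$, take $g_j$ constant. Otherwise $\arcsin\sqrt{T_j}$ has a density $e^{-\psi}$ on $(0,\pi/2)$, with
$$\psi''(v)=\frac{2\ell_j-1}{\sin^2v}+\frac{2n-2\ell_j+1}{\cos^2v}\ge2n.$$
By the contraction theorem of Caffarelli (2000), the increasing map sending $\mathcal N(0,1)$ to a density $e^{-\psi}$ on an interval, with $\psi''\ge\kappa$, is $\kappa^{-1/2}$-Lipschitz. We compose this map with $\sin^2$, which is $1$-Lipschitz.

(b) By (a), $U$ is a $(2n)^{-1/2}$-Lipschitz function of $(Z_j)_j$. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and each of its tails about the mean is at most $e^{-x^2/(2L^2)}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).

(c) If $0<M<1$, then $U$ is always one of the uniform variables, so it has no atom. The variance bound gives $|\tau-M|\le n^{-1/2}$.

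For the second bound we use the argument of Bollobás and Thomason (1987). Take $K$ independent copies of the array of uniform variables, and let $U^*$ be the estimator computed from their entrywise minimum. By monotonicity, $\mathbb P(U^*>\tau)\le2^{-K}$. The variable $1-(1-U^*)^K$ has the law of $U$ and is at most $KU^*$. Hence $\mathbb P(U>K\tau)\le2^{-K}$, and $M\le\tau\sum_{K\ge0}2^{-K}=2\tau$. Reflection gives the last bound. ∎

### A.6. Proof of Theorem 3.6

We treat both algorithms, with $r=0$ for Algorithm 1. Let $(\boldsymbol\ell,k)$ be the output, $U=U_{\boldsymbol\ell,k}$ and $M=\mathbb E[U]$. Agents of order $n+1$ do not affect (2), and the second step of Algorithm 2 only lowers $M$. So Theorem 3.3 gives
$$0\le M-p<\frac1{(m-r)n+1}\le\min\Big\{\alpha,\frac2{mn},\frac1n\Big\}. \tag{8}$$
In particular $0<M<1$.

If $F_S$ is the c.d.f. of the scores, then $1-\alpha_P(\mathcal D)$ has the law of $F_S(F_S^{-1}(U))$. This variable is at least $U$, with equality if $F_S$ is continuous. It is thus enough to prove that
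$$\mathbb P(|U-p|>x)\le Ce^{-cmnx^2}\qquad(x\ge0). \tag{9}$$

For $m$ below any constant depending on $a$, (9) follows from (8) and Lemma A.1(b). So we assume that $m$ is large. By (8) and Lemma A.1(c), the median $\tau$ of $U$ then lies in $I=[a/4,1-a/4]$, and $|\tau-p|\le2/\sqrt n$. It suffices to prove (9) with $\tau$ in place of $p$. Indeed, integrating that bound gives $|\tau-M|\le C/\sqrt{mn}$, and (8) then gives (9).

We use two elementary facts.

- **(F1)** For each $A>0$ there is $\eta=\eta(a,A)>0$ such that $\eta\le F_{\ell:n}(t)\le1-\eta$ whenever $t\in I$, $1\le\ell\le n$ and $|\ell-nt|\le A\sqrt n$. This follows from the Berry–Esseen theorem for large $n$, and from $t^n\le F_{\ell:n}(t)\le1-(1-t)^n$ for the remaining $n$.
- **(F2)** If $\mathbb P(W_t\ge k)\ge1/2$, then $\mathbb E[W_t]\ge k-\sqrt m$. If $\mathbb P(W_t\ge k)\le1/2$, then $\mathbb E[W_t]\le k+\sqrt m$. This is Chebyshev's inequality with $\operatorname{Var}W_t\le m/4$.

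*Step 1: at least $c_1m$ agents have $1\le\ell_j\le n$ and $|\ell_j-np|\le C\sqrt n$, where $c_1\in(0,1]$ depends only on $a$.*

Algorithm 2 keeps the orders that Algorithm 1 gives to $m-r\ge m/2$ agents, so it is enough to treat Algorithm 1. Its common initial order $\ell^0$ satisfies $|\ell^0-np|\le2$.

Consider the ascent. We first show that $k\ge cm$, which is clear if $k=m$. Otherwise we use $M_{\boldsymbol\ell^0,k+1}\ge p$. By Lemma A.1(c), the median of $U_{\boldsymbol\ell^0,k+1}$ is at least $t'=\max(p/2,\,p-n^{-1/2})$. Then (F2) and (F1) give
$$k+1+\sqrt m\ge mF_{\ell^0:n}(t')\ge m\,\eta(a,3),$$
which proves the claim for large $m$.

Applying (F2) to the output now yields $\sum_jF_{\ell_j:n}(\tau)\ge k-\sqrt m\ge 2c_1m$ for some $c_1>0$. By Chebyshev's inequality, an agent with $\ell_j>n\tau+A\sqrt n$ contributes at most $1/(4A^2)$ to this sum. An agent with $\ell_j=n+1$ contributes $0$. Choose $A$ with $1/(4A^2)\le c_1$. Then at least $c_1m$ agents satisfy
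$$\ell^0\le\ell_j\le\min(n,\,n\tau+A\sqrt n),$$
as required.

In the descent, $\boldsymbol\ell\le\boldsymbol\ell^0$ and $M_{\boldsymbol\ell^0,k-1}<p$. The same argument applies after reflection, with $1-p$ in place of $p$.

*Step 2: the tail bound.* By Step 1 and (F1), at least $c_1m$ agents satisfy $F_{\ell_j:n}(\tau)\in[\eta,1-\eta]$, for some $\eta>0$ depending only on $a$. Call them central.

Put $z_j=\Phi^{-1}(F_{\ell_j:n}(\tau))\in[-\infty,\infty]$. By (F2), $|\sum_j\Phi(z_j)-k|\le\sqrt m$. Let $y=\sqrt{2n}\,x$ and $W'=\#\{j:Z_j\le z_j+y\}$. By Lemma A.1(a), $Z_j\le z_j+y$ implies $T_j\le\tau+x$. Hence
$$\mathbb P(U>\tau+x)\le\mathbb P(W'<k).$$

We first treat large $y$. Choose $A'$ with $\Phi(-A')\le c_1\eta/2$, and let $J=\{j:z_j\ge-A'\}$. This set contains the central agents, so
$$k-\sqrt m\le\sum_j\Phi(z_j)\le|J|-c_1\eta m+c_1\eta m/2.$$
For large $m$, this gives $|J|-k\ge c_2m$ with $c_2=c_1\eta/4$. If $W'<k$, then at least $c_2m$ of the $Z_j$ exceed $y-A'$. For $y\ge B$, where $B$ is a large enough constant, a union bound gives
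$$\mathbb P(W'<k)\le2^me^{-c_2m(y-A')^2/2}\le e^{-cmy^2}.$$

For $y\le B$, each central agent has $\Phi(z_j+y)-\Phi(z_j)\ge cy$. So $\mathbb E[W']\ge k-\sqrt m+c_3my$ for a constant $c_3>0$. Hoeffding's inequality gives
$$\mathbb P(W'<k)\le e^{-2(c_3\sqrt m\,y-1)_+^2}\le e^{2-c_3^2my^2}.$$

This proves the upper tail bound. The lower one follows by reflection. ∎

### A.7. Proof of Theorem 4.1

The conditional guarantee and the bound $2/(mn)$ were proved in Appendix A.6. Let $\rho_i\ge0$ be the value of $M_{\boldsymbol\ell,k}-p$ once $i$ of the last $r$ agents have been processed. By Theorem 3.3, $\rho_0\le2/(mn)$.

Consider the $i$-th of these agents. Denote its final order by $\ell$, and its function $w_j$ at that stage by $w$. By (4), monotonicity and (5), the order $0$ would give a coverage below $p$. So $\ell\ge1$. By (3) and the minimality of $\ell$,
$$\rho_{i-1}-\rho_i=\int_0^1F_{\ell:n}(t)\,w(t)\,\mathrm dt,\qquad \rho_i<\int_0^1b_n(\ell-1,t)\,w(t)\,\mathrm dt. \tag{10}$$
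We claim that, for all $\lambda\in(0,1]$ and $t\in(0,1)$,
$$b_n(\ell-1,t)\,w(t)\le\lambda F_{\ell:n}(t)\,w(t)+E,\qquad E:=Ce^{-cn\lambda^2}. \tag{11}$$

*Case $t\in[a/2,1-a/2]$.* We use the likelihood-ratio argument behind the privacy analysis of binomial noise (Dwork et al., 2006). Write $b(v)=b_n(v,t)$, with $b(n+1)=0$, and let $D=\{0\le v\le n:b(v)>(1+\lambda)b(v+1)\}$. Then
$$b(\ell-1)=\sum_{v=\ell-1}^n\big(b(v)-b(v+1)\big)\le\lambda F_{\ell:n}(t)+\sum_{v\in D}b(v).$$
The condition $v\in D$ reads $(v+1)(1-t)>(1+\lambda)(n-v)t$. It implies
$$v-nt>\frac{\lambda nt(1-t)-(1-t)}{1+\lambda t}\ge\frac{a\lambda n}8-1.$$
Hoeffding's inequality gives $\sum_{v\in D}b(v)\le Ce^{-cn\lambda^2}$. Since $w\le1$, (11) follows.

*Case $t\notin[a/2,1-a/2]$.* Let $U'$ and $U''$ be the variables $U_{\boldsymbol\ell,k}$ obtained when this agent uses the orders $\ell-1$ and $\ell$. Their means lie on either side of $p$, so by (3) both are within $1/n$ of $p$. Moreover,
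$$b_n(\ell-1,t)\,w(t)=\mathbb P(U'\le t)-\mathbb P(U''\le t)\le\min\{\mathbb P(U'\le t),\,\mathbb P(U''>t)\}.$$
As $|t-p|\ge a/2$, Lemma A.1(b) bounds this by $e^{-n(a/2-1/n)_+^2}\le Ce^{-cn}$. This proves (11).

Combining (10) and (11) gives $\rho_i\le\lambda(\rho_{i-1}-\rho_i)+E$, that is,
$$\rho_i-E\le\frac\lambda{1+\lambda}\,(\rho_{i-1}-E).$$
Hence $\rho_r\le(1+1/\lambda)^{-r}\rho_0+E$. Take $\lambda=(r/n)^{1/4}$. Then $(1+1/\lambda)^4\ge1+n/r$ and $n\lambda^2=\sqrt{rn}$, which gives the displayed bound of the theorem.

Finally, $\log(1+x)\le\sqrt x$ gives $\sqrt{rn}\ge r\log(1+n/r)$, so $\rho_r\le C(1+n/r)^{-cr}$. For $r=\min(\lfloor m/2\rfloor,n)$, we have $\min(m,n)/3\le r\le\min(m,n)$, and the two simplified bounds follow. ∎

### A.8. Proof of Proposition 4.2

The value $M_{\boldsymbol\ell,k}$ depends only on $k$ and on the multiset $\{\ell_1,\dots,\ell_m\}$. The values $0$ and $1$ are already attained with $1\le k\le m$. Put $R=1+n/m\ge2$. The number of distinct values is at most
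$$m\binom{m+n+1}m\le2^m\Big(\frac{e(m+n+1)}m\Big)^m\le(3eR)^m\le R^{5m}.$$
For each value $M$, the levels $\alpha$ with $0\le M-(1-\alpha)\le R^{-6m}$ form an interval of length at most $R^{-6m}$. The union of these intervals has measure at most $R^{-m}$. ∎
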